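# A Sharp Structural Law for the Resilience Prior on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the collapse of a networked system is difficult because its dynamics have many equilibria, and the largest one can vanish after a very small change of topology. The same discontinuity obstructs the use of resilience as a functional prior in graph learning. This paper determines exactly how far resilience is from being a structural property. For Michaelis–Menten dynamics with any Hill coefficient $h\ge2$, we show that one convex graph parameter locates the tipping point of every weighted undirected network within an explicit factor $\kappa_h<2$. For the standard model, $\kappa_2=1.0875\ldots$, whereas the known core and spectral bounds can be a factor $\sqrt{N-1}$ apart on $N$ nodes. We then prove that any safety margin larger than $\kappa_h$ restores a one-sided form of strong monotonicity, however many equilibria there are. Consequently, damage causes at most a proportional loss, resilience is stable under graph estimation error, and the resilience prior is bracketed by nonlinear graph filters whose depth is independent of $N$ at bounded average degree. All of these statements fail for every factor smaller than $\kappa_h$.

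## I. Introduction

Networks are often inferred from data in order to predict how a system will behave. In biology and ecology, a central question is whether the system remains active after it loses nodes, links or interaction strength. Relating this *resilience* to graph topology is a longstanding goal of network science [1].

The question has recently entered graph topology learning. Zhang, Liu, Wai and So [2] proposed to regularize the learned graph by a *functional prior*, which scores the equilibria of a dynamical system running on it. For gene regulatory networks, their prior rewards resilience under Michaelis–Menten (MM) dynamics. They also asked which structural prior it corresponds to, and obtained a one-sided bound through $\mathbf 1^\top S^2\mathbf 1$, a quantity maximized by a single bidirected edge [2, Props. 5–6]. The obstacle is that MM dynamics have multiple equilibria. The prior is discontinuous, and the strong monotonicity used in their convergence analysis fails [2, Remark 2].

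Earlier works have offered competing structural predictors of the tipping point. The work [1] derived the degree statistic $\beta_{\rm eff}=\mathbf 1^\top S^2\mathbf 1/\mathbf 1^\top S\mathbf 1$ by a mean-field approximation, the work [3] used a spectral reduction, and the work [4] obtained the core number for step-like responses. The strongest general bounds known to us are those of [5], which place the inverse tipping point between the core number and the spectral radius, after normalization. On a star, these two bounds differ by a factor $\sqrt{N-1}$.

This paper closes the gap for undirected networks, with the best possible constant. Our contributions are as follows:

- We introduce a convex graph parameter $\Lambda(S)$ that equals the degree on regular graphs and determines the tipping point of every undirected network within the factor $\kappa_h$. For $h=2$, **every network with $\Lambda(S)<2$ collapses, and every network with $\Lambda(S)\ge2.1751$ survives** (Theorem 1).
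- We prove that the equilibrium equations satisfy a one-sided strong monotonicity inequality relative to a steady state of $kS$, for any $k>\kappa_h$. The modulus does not depend on the network (Theorem 2).
- We show that $\kappa_h$ is an exact threshold. Below it, deleting one node can extinguish an arbitrarily large network. No graph parameter that is Lipschitz uniformly in $N$ achieves a smaller factor than $\Lambda$ (Theorem 3).
- We give two-sided structural approximations of the resilience prior of [2], and a combinatorial criterion for survival. The three earlier predictors are all wrong by powers of $N$ on preferential attachment trees (Section V).

Several ingredients have precedents. Our potential is Hopfield's energy [6], and the survival half of Theorem 1 is a standard use of it. For step responses, a factor $2$ is familiar from contagion in coordination games [7], from the comparison of cores with densest subgraphs [8], and from fast parallel peeling [9]. The resistance of potential maximizers to invasion is known in game theory [10]. The collapse of the band graph in Theorem 3 is an instance of threshold saturation in coding theory [11], and we prove it by a shift argument in the spirit of [12]. Related fragility of spatial cores is reported in [13]. The new ingredient is a sharp scalar inequality (Lemma 2). It implies that no undirected network, however heterogeneous, has a wider gap between its tipping point and its energy threshold than a regular graph.

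**Notation.** Scalar functions, inequalities, minima and the positive part $(\cdot)_+$ act entrywise on vectors, and $\circ$ is the entrywise product. For a matrix, $\|S\|_2$ is the operator norm, $\|S\|_F$ is the Frobenius norm, and $\|S\|_1=\sum_{i,j}|S_{ij}|$. The indicator vector of a node set $A$ is $\mathbf 1_A$.

## II. Preliminaries

This section reviews the dynamics and their potential. A network is a nonnegative matrix $S\in\mathbb R^{N\times N}$.

**Network Dynamics.** The MM dynamics on $[0,\infty)^N$ are $dy/d\tau=-\mathsf Y(y;S)$, where
$$
\mathsf Y(y;S)=y-S\phi(y),\qquad \phi(y)=\frac{y^h}{1+y^h}.
$$
The model in [2] has $h=2$. A *steady state* is a zero of $\mathsf Y(\cdot;S)$.

The map $y\mapsto S\phi(y)$ preserves order and takes values in $[\mathbf 0,S\mathbf 1]$. By Tarski's fixed point theorem there is a greatest steady state $y^\star(S)$, and
$$
\mathsf Y(y;S)\le\mathbf 0\quad\Longrightarrow\quad y\le y^\star(S). \tag{1}
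$$
In particular, $y^\star(S)$ is nondecreasing in $S$. We say that $S$ *survives* if $y^\star(S)\ne\mathbf 0$ and *collapses* otherwise. The *tipping point* is
$$
w_c(S)=\inf\{w>0:\ wS\text{ survives}\}.
$$

**Resilience Prior.** Fix $\sigma>0$ and let $\psi(y)=\tanh(\sigma y/2)$. The resilience score of [2] is
$$
\mathrm{Res}(S)=\sum_i\psi(y_i^\star(S)).
$$
The associated graph learning problem minimizes $J(S)-\lambda\,\mathrm{Res}(S)$, where $J$ collects the data fitting and ridge terms.

**Potential.** Let $g(x)=\phi^{-1}(x)=(x/(1-x))^{1/h}$, and put
$$
G(x)=\int_0^xg,\qquad F(y)=\int_0^y\phi .
$$
For $h>1$ we have $G(1)=(\pi/h)/\sin(\pi/h)<\infty$. Young's inequality gives $xy\le G(x)+F(y)$, with equality at $x=\phi(y)$. Define
$$
W_S(x)=\tfrac12x^\top Sx-\sum_iG(x_i),\qquad x\in[0,1]^N .
$$
Unless stated otherwise, we assume the following.

**H1.** The matrix $S$ is symmetric and nonnegative, and $h\ge2$.

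**Lemma 1.** *If $\hat x$ maximizes $W_S$, then $g(\hat x)=S\hat x$. Hence $g(\hat x)$ is a steady state.*

*Proof.* The derivative $\partial_iW_S=(Sx)_i-g(x_i)$ is nonnegative at $x_i=0$ and tends to $-\infty$ as $x_i\to1$. It therefore vanishes at a maximizer. $\square$

## III. Problem Formulation

We seek a stable function of the topology that predicts $w_c(S)$ on all networks, and the smallest safety margin that makes $\mathrm{Res}(S)$ stable. Both answers involve the constants
$$
d_c=\min_{y>0}\frac y{\phi(y)},\qquad d_M=\min_{0<x\le1}\frac{2G(x)}{x^2},\qquad \boxed{\ \kappa_h=\frac{d_M}{d_c}\ }.
$$
The first minimum is attained at $z_*=(h-1)^{1/h}$, so $d_c=h(h-1)^{1/h-1}$. It is the smallest degree at which a regular graph survives. More generally, (1) gives
$$
S\mathbf 1\ge d_c\mathbf 1\quad\Longrightarrow\quad y^\star(S)\ge z_*\mathbf 1. \tag{2}
$$
The constant $d_M$ is the Maxwell point: the degree at which the active and inactive states of a regular graph have equal potential. We write $x_*$ for the minimizer in its definition.

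Since $g(x)\ge d_cx$, with equality at only two points, we have $\kappa_h>1$. Since $G(x)<xg(x)$, we have $\kappa_h<2$. The bound $G(x)\ge\frac h{h+1}x^{1+1/h}$ shows that $\kappa_h\to2$ as $h\to\infty$. For $h=2$,
$$
d_c=2,\qquad \kappa_2=\min_{0<x\le1}\frac{\arcsin\sqrt x-\sqrt{x(1-x)}}{x^2}=1.08753\ldots
$$

Our structural parameter is the nonlinear Rayleigh quotient
$$
\boxed{\ \Lambda(S)=\max_{x\in[0,1]^N\setminus\{\mathbf 0\}}\ \frac{d_M\;x^\top Sx}{2\sum_iG(x_i)}\ }. \tag{3}
$$
The maximum is attained, because the quotient tends to zero as $x\to\mathbf 0$.

**Proposition 1.** *The parameter $\Lambda$ is convex, nondecreasing and positively homogeneous. Moreover,*
$$
|\Lambda(S)-\Lambda(S')|\le\|S-S'\|_2,\qquad \max_{A\neq\emptyset}\frac{\mathbf 1_A^\top S\mathbf 1_A}{|A|}\le\Lambda(S)\le\|S\|_2 .
$$

*Proof.* By (3), $\Lambda$ is a maximum of linear functions of $S$ with nonnegative coefficients. The two upper bounds follow from $d_Mx^2\le2G(x)$. The lower bound follows by taking $x=x_*\mathbf 1_A$. $\square$

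**Remark 1.** For fixed $h$, $\Lambda$ can be approximated in polynomial time. The function $G(x)/x^2$ decreases on $(0,x_*]$ (Appendix A), so a maximizer in (3) has a coordinate at least $x_*$. Rounding the maximizer down to multiples of a small $\eta$ then loses at most a fraction $2\eta N/x_*^2$ of the value, since $\|S\|_1\le N\Lambda(S)$. On this grid, write each $x_i$ as a sum of ordered binary variables. Testing whether the quotient exceeds a given number becomes a minimum cut problem [14].

## IV. A Sharp Resilience Law

This section states the main results. The full proofs are deferred to Appendices A and B.

**Theorem 1.** *Suppose that H1 holds. If $\Lambda(S)<d_c$, then $S$ collapses. If $\Lambda(S)\ge\kappa_hd_c$, then $S$ survives. Thus, for $S\ne0$,*
$$
\frac{d_c}{\Lambda(S)}\ \le\ w_c(S)\ \le\ \kappa_h\,\frac{d_c}{\Lambda(S)} .
$$

For $h=2$, the estimate $2\sqrt{\kappa_2}/\Lambda(S)$ is within $4.3\%$ of the tipping point. No assumption is made on size, degrees, weights or correlations. The law therefore continues to apply after any combination of node, link and weight loss that keeps the network undirected.

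### A. Monotonicity with Multiple Equilibria

We next control the state of every node. Measure the excess of $y$ over $\hat y$ by
$$
D(y,\hat y)=\sum_i\big(\phi(y_i)-\phi(\hat y_i)\big)_+\,(y_i-\hat y_i)_+ .
$$
This quantity is nonincreasing in $\hat y$, and it vanishes exactly when $y\le\hat y$.

**Theorem 2.** *There is a constant $c_h\in(0,1)$, depending only on $h$, with the following property. Suppose that H1 holds, let $k>\kappa_h$, and set*
$$
\theta=c_h(1-\kappa_h/k).
$$
*Let $\hat y$ be the steady state of $kS$ given by any maximizer of $W_{kS}$. Then every $y\ge\mathbf 0$ satisfies*
$$
\Big\langle\big(\phi(y)-\phi(\hat y)\big)_+,\ \min\big\{(y-\hat y)_+,\ \mathsf Y(y;S)_+\big\}\Big\rangle\ \ge\ \theta\,D(y,\hat y). \tag{4}
$$
*For $h=2$, one may take $c_2=1/8$.*

Inequality (4) is a one-sided substitute for assumption H3 of [2]. It says that activity in excess of $\hat y$ is pushed down at a rate that does not depend on the network.

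Both theorems rest on the following scalar inequality.

**Lemma 2.** *Let $h\ge2$. There are constants $U_*>0$ and $0<a_-<a_+$, depending only on $h$, such that the following holds. Given $0\le b<y$, put $\zeta=y-b$ and $\delta=\phi(y)-\phi(b)$. Then there exist $t>1$ and $a\in[a_-,a_+]$ with $\phi(b)+t\delta<1$ and*
$$
G\big(\phi(b)+t\delta\big)-G\big(\phi(b)\big)-b\,t\delta\le a\,\delta\zeta, \tag{5}
$$
$$
\kappa_ht^2=U_*+a^2/U_* . \tag{6}
$$

*Proof sketch of Theorems 1 and 2.* We test the potential at a state in which the excess output $\delta_i$ of each node is stretched by its own factor $t_i$. Inequality (5) bounds the cost at each node. By (6) and the Cauchy–Schwarz inequality, any two pairs supplied by Lemma 2 satisfy
$$
\kappa_ht_it_j=U_*^{-1}\sqrt{(U_*^2+a_i^2)(a_j^2+U_*^2)}\ \ge\ a_i+a_j .
$$
Multiplying by $S_{ij}\delta_i\delta_j/2$, summing, and using symmetry gives, for every $\delta\ge\mathbf 0$,
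$$
\frac{\kappa_h}2\,(t\circ\delta)^\top S\,(t\circ\delta)\ \ge\ \sum_ia_i\delta_i(S\delta)_i . \tag{7}
$$
The gain on each edge thus pays its share of the costs at both endpoints, however different their states are. $\square$

### B. Optimality of the Constant

**Theorem 3.** *Let $h\ge2$ and $1\le k<\kappa_h$. Fix an integer $m\ge 1$ with $k(1+\frac1{2m})<\kappa_h$. For $N>2m$, let $B$ be the band graph*
$$
B_{ij}=\frac{d_c}{2m}\ \text{ if }0<|i-j|\le m,\qquad B_{ij}=0\ \text{ otherwise}.
$$

*(a) The network $kB$ collapses for every $N$, and $\Lambda(B)\to d_c$ as $N\to\infty$.*

*(b) There is an undirected network $B'$ with $y^\star(B')\ge z_*\mathbf 1$, $\|B'-B\|_F=O(N^{-1/2})$ and $\|B'-B\|_1=O(1)$.*

*(c) There is an undirected network $B''$ with $y^\star(B'')\ge z_*\mathbf 1$, from which $B$ is obtained by deleting one node with $2m$ neighbors.*

Theorem 3 has four consequences.

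1. *Both constants in Theorem 1 are sharp.* Regular graphs attain the lower bound by (2), and band graphs approach the upper bound.

2. *No stable predictor does better.* Suppose that a parameter $\Pi$ is Lipschitz in Frobenius norm, uniformly in $N$, and that $0<C_1\le\Pi(S)w_c(S)\le C_2$ on all nonzero undirected networks. Then $\Pi(B')\ge C_1$ and $\Pi(B)\le C_2/k$. Letting $N\to\infty$ and then $k\uparrow\kappa_h$ gives $C_2/C_1\ge\kappa_h$.

3. *Limited data cannot do better.* The loss $\|SX+P\|_F^2$ used in [2] corresponds to observations $P=-SX+\Xi$. Let $X$ and $\Xi$ be independent standard Gaussian $N\times M$ matrices. The Kullback–Leibler divergence between the data under $B'$ and under $B$ is $\frac M2\|B'-B\|_F^2=O(M/N)$. With $M=o(N)$ experiments, no method can reliably distinguish $w_c\le1$ from $w_c\ge k$.

4. *The modulus in Theorem 2 is optimal up to $c_h$.* Given any $k\ge1$, choose $k'\in[1,k]$ with $k'<\kappa_h$, and let $B$ be the band graph for $k'$. Take $S=(k'/k)B$ and $y=z_*\mathbf 1$. Then $\hat y=\mathbf 0$, and $\mathsf Y_i(y;S)=(1-k'/k)z_*$ at all but $2m$ nodes. As $N\to\infty$, (4) forces $\theta\le1-k'/k$. Hence no modulus larger than $(1-\kappa_h/k)_+$ is possible.

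**Remark 2 (Directed networks).** Theorems 1 and 2 extend to directed networks with $\pi_iS_{ij}=\pi_jS_{ji}$ for some positive vector $\pi$. One weights every sum over $i$ by $\pi_i$, including those defining $W_S$, $\Lambda$ and $D$, and the proofs are unchanged. This covers undirected graphs with node-dependent input and output gains, as well as positive rank-one mean-field networks.

Some such condition is necessary. A directed path with weights $d_c$ has $w_c=\infty$. Adding links of weight $d_c/(N-1)$ from all other nodes to its first node gives $w_c\le1$ by (2). This change has Frobenius norm $d_c/\sqrt{N-1}$. Thus no uniformly Lipschitz parameter achieves a finite factor on all directed networks.

**Remark 3 (Other responses).** For any bounded, continuous, strictly increasing $\phi$ with $\phi(0)=0$, inequality (5) holds with $t=a=1$. The proof of Theorem 2 then applies on $[0,\sup\phi]^N$, with $2$ in place of $\kappa_h$ and $\theta=1-2/k$. Since $\kappa_h\to2$, the constant $2$ is the best one that is independent of the dynamics.

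## V. Structural Interpretation for $\mathrm{Res}(S)$

This section applies the main results to the resilience prior. Throughout, $k>\kappa_h$, the modulus $\theta$ is as in Theorem 2, and $C$ is a constant depending only on $h$ and $\sigma$. The proofs are in Appendix C.

**Damage and Estimation Error.** We first show that the margin $k$ rules out avalanches.

**Corollary 1.** *If $S$ and $S'$ satisfy H1, then*
$$
D\big(y^\star(S),y^\star(kS')\big)\le\min\Big\{\frac{\|S-S'\|_1}{\theta},\ \frac{hN\|S-S'\|_2^2}{\theta^2}\Big\}.
$$
*Moreover, with $\epsilon=C\big(h\|S-S'\|_2^2/\theta^2\big)^{1/(h+1)}$,*
$$
\mathrm{Res}(S'/k)-\epsilon N\le\mathrm{Res}(S)\le\mathrm{Res}(kS')+\epsilon N .
$$

For example, let $h=2$ and strengthen all weights by $9\%$. After any deletion of links or nodes, the shortfall $D$ from the original steady state is at most a universal constant times the deleted weight. With a margin of $8\%$, Theorem 3(c) shows that one deleted node can extinguish the whole network. If $S'$ is a learned graph, the second statement turns its spectral error into a guarantee for the resilience of the true graph.

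### A. The Resilience Prior as a Graph Filter Prior

The work [2] showed that graph filter regularizers are functional priors. We prove an approximate converse for resilience, using nonlinear filters. Consider the lower-level iteration of [2] at a fixed $S$, with step size $\alpha\in(0,1]$:
$$
y^0=S\mathbf 1,\qquad y^{\ell+1}=y^\ell-\alpha\,\mathsf Y(y^\ell;S).
$$
For $\alpha=1$, define $\mathrm{Res}_T(S)=\sum_i\psi(y_i^T)$. This is a continuously differentiable function of $S$.

Call a score *$r$-local* if it is a sum of node terms in $[0,1]$, each determined by the weighted subgraph within $r$ hops of its node. Then $\mathrm{Res}_T$ is $(T+1)$-local.

**Corollary 2.** *Under H1, the iterates satisfy $y^\ell\ge y^\star(S)$ and*
$$
D\big(y^\ell,y^\star(kS)\big)\le(1-\alpha\theta)^\ell\,\|S\|_1 .
$$
*Consequently, if $\epsilon>0$, $\|S\|_1\le\bar dN$ and $T\ge\theta^{-1}\log\big(\bar d\,(C/\epsilon)^{h+1}\big)$, then*
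$$
\mathrm{Res}_T(S/k)-\epsilon N\ \le\ \mathrm{Res}(S)\ \le\ \mathrm{Res}_T(S). \tag{8}
$$
*In contrast, let $1\le k<\kappa_h$ and $\epsilon<\psi(z_*)$. Any $r$-local score that satisfies (8) in place of $\mathrm{Res}_T$ needs $r=\Omega(N)$, even on networks with bounded degrees and weights.*

The depth in (8) depends on the network only through its average degree, and only logarithmically. For any feasible set of undirected networks with average degree at most $\bar d$, it follows that
$$
\inf_S\big\{J(S)-\lambda\mathrm{Res}_T(S)\big\}\le\inf_S\big\{J(S)-\lambda\mathrm{Res}(S)\big\}\le\inf_S\big\{J(S)-\lambda\mathrm{Res}_T(S/k)\big\}+\lambda\epsilon N .
$$
The discontinuous bilevel problem is thus bracketed by two differentiable single-level problems.

### B. Which Topologies Are Resilient

At the cost of a larger constant, survival can be read from degrees into node sets. Call a nonempty set $A$ *self-supporting for $S$* if
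$$
\sum_{i=1}^NF\big((S\mathbf 1_A)_i\big)\ \ge\ G(1)\,|A| .
$$

**Proposition 2.** *Suppose that H1 holds. If $S$ has a self-supporting set, then $S$ survives. If $S$ survives, then $2\pi S$ has a self-supporting set.*

For fixed $h$, $F(d)$ has order $\min\{d,d^{h+1}\}$. Weakly attached nodes therefore support $A$ through the $(h+1)$-th power of their weighted degree into $A$. For the model in [2], this is the third power.

**Proposition 3.** *If $S$ is the adjacency matrix of a tree with maximum degree $\Delta\ge1$, then*
$$
\tfrac12\Delta^{-1/(h+1)}\le w_c(S)\le2\Delta^{-1/(h+1)} .
$$

**Example 1.** In the preferential attachment tree, $\Delta/\sqrt N$ converges almost surely to a positive finite limit [15]. The attachment rule increases $\mathbb E\beta_{\rm eff}$ by $1/N$ when node $N+1$ arrives. The spectral radius of a tree lies in $[\sqrt\Delta,2\sqrt\Delta]$. For $h=2$, we obtain the following orders of magnitude.

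| Network | True $1/w_c$ | $\Lambda$ | $\beta_{\rm eff}$ | Spectral radius | Core number |
|---|---|---|---|---|---|
| Star | $N^{1/3}$ | $N^{1/3}$ | $N$ | $N^{1/2}$ | $1$ |
| Preferential attachment tree | $N^{1/6}$ | $N^{1/6}$ | $\log N$ (in mean) | $N^{1/4}$ | $1$ |

In particular, $\beta_{\rm eff}$ can both overestimate and underestimate resilience by a power of $N$.

## VI. Conclusions

We have shown that on undirected networks, resilience under MM dynamics is a structural property up to the factor $\kappa_h$, and that this factor cannot be reduced. The same constant governs the prediction of tipping points, the containment of damage, stability under estimation error, and approximation by local filters. For general directed networks, no stable predictor achieves a finite factor. We have not determined the sharp constant for $1<h<2$, and our guarantees concern the resilience of a learned graph rather than the recovery of its individual edges.

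## Appendix A. Proof of Lemma 2

We first construct the pair $(t,a)$ for $b=0$, and then reduce the general case to this one.

**Step 1: A one-parameter family.** The elasticity of $\phi$ is
$$
\varepsilon(y)=\frac{y\phi'(y)}{\phi(y)}=\frac h{1+y^h},\qquad\text{and}\qquad\frac{d\varepsilon}{d\log y}=-\varepsilon(h-\varepsilon).
$$
For $Z>0$, we have $G(\phi(Z))=Z\phi(Z)-F(Z)=\int_0^Z\varepsilon\phi$. Define
$$
E=\varepsilon(Z),\qquad e=\frac{G(\phi(Z))}{F(Z)} .
$$
Then $e$ is a weighted average of $\varepsilon$ over $[0,Z]$, so $E<e<h$. Differentiating $1+e=Z\phi(Z)/F(Z)$ gives
$$
\frac{de}{d\log Z}=-(1+e)(e-E)<0 .
$$
Also $e\to h$ as $Z\to0$, and $e\to0$ as $Z\to\infty$. We may therefore use $e\in(0,h)$ as the parameter.

Define $z$ by $\varepsilon(z)=e$. Then $z<Z$, and $z$ takes every positive value exactly once. Put
$$
t=\frac{\phi(Z)}{\phi(z)}>1,\qquad U=\frac{G(\phi(Z))}{z\phi(z)} .
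$$
As $e\to0$, both $z$ and $Z$ tend to infinity, so $t\to1$.

To treat the other endpoint, let $s=Z^h$. For $s<1$ we have the convergent expansions
$$
\frac{F(Z)}{Z^{h+1}}=\frac1{h+1}-\frac s{2h+1}+\cdots,\qquad \frac{G(\phi(Z))}{hZ^{h+1}}=\frac1{h+1}-\frac{2s}{2h+1}+\cdots .
$$
With $t_0=(2h+1)/(h+1)$, they give $e=h(1-s/t_0+\cdots)$ and $z^h=s/t_0+\cdots$. Hence $t\to t_0$ as $e\to h$. Moreover,
$$
U=\frac{G(\phi(Z))}{Z^{h+1}}\,(1+z^h)\,\Big(\frac s{z^h}\Big)^{1+1/h}
$$
extends to a positive analytic function of $s$ near $0$, and $de/ds\neq0$ there. It follows that
$$
\omega:=\frac{d\log U}{d\log e}\quad\text{has a finite limit as }e\to h. \tag{9}
$$

**Step 2: Differential identities.** Let $\partial$ denote $d/d\log e$. Put $v=h-e>0$ and $u=e/(e-E)>1$. Step 1 gives
$$
\partial\log Z=-\frac u{1+e},\qquad\partial\log z=-\frac1v .
$$
We also have $d\log G(\phi(Z))/d\log Z=E(1+e)/e$ and $uE/e=u-1$. Therefore
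$$
\omega=-(u-1)+\frac{1+e}v=\frac{1+h}v-u,\qquad \partial\log t=-\frac{Eu}{1+e}+\frac ev=\frac e{1+e}\,\omega . \tag{10}
$$
Next, take the logarithmic derivative of $1-1/u=E/e$. Using $(h-E)u=vu+e$, we get
$$
\frac{\partial u}{u(u-1)}=\frac{(h-E)u}{1+e}-1=\frac{vu-1}{1+e} .
$$
By (10), $\partial\omega=e(1+h)/v^2-\partial u$ and $vu=1+h-v\omega$. Substitution yields
$$
v^2(1+e)\,\partial\omega=e(1+e)(1+h)-(1+h-v\omega)(1+e-v\omega)(h-v\omega). \tag{11}
$$

**Step 3: We have $0<\omega<\frac12$.** By the Cauchy–Schwarz inequality,
$$
F(Z)^2<\int_0^Z\frac{y^h\,dy}{(1+y^h)^2}\int_0^Zy^h\,dy=\frac{G(\phi(Z))\,Z^{h+1}}{h(h+1)} .
$$
Hence
$$
e(1+e)=\frac{G(\phi(Z))\,Z\phi(Z)}{F(Z)^2}>(1+h)E .
$$
By (10), this is equivalent to $\omega>0$.

Now consider a point at which $\omega\ge\frac12$. The first two factors of the last product in (11) equal $vu$ and $v(u-1)$, so they are positive. Replacing $\omega$ by $\frac12$ does not decrease any factor and makes all three positive. It therefore does not decrease the product. Expanding,
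$$
\begin{aligned}
v^2(1+e)\,\partial\omega&\ge e(1+e)(1+h)-\Big(1+h-\frac v2\Big)\Big(1+e-\frac v2\Big)\Big(h-\frac v2\Big)\\
&=\frac v8\,(h^2+3e^2-4).
\end{aligned}
$$
Since $h\ge2$, at every such point
$$
\frac{d\omega}{de}\ge\frac{3e}{8(1+e)(h-e)}>0 .
$$
If $\omega(e_0)\ge\frac12$ for some $e_0$, then $\omega\ge\frac12$ on all of $[e_0,h)$. Integrating the last inequality gives $\omega\to\infty$ as $e\to h$, which contradicts (9). Thus $\omega<\frac12$.

**Step 4: The identity (6).** Let $t_*$ and $U_*$ be the values of $t$ and $U$ at $e=1$. At this point $z=z_*$.

At $x=\phi(Z)$, the derivative of $\log(G(x)/x^2)$ with respect to $\log x$ is $1/e-1$. So $G(x)/x^2$ decreases until $e=1$ and increases afterwards. Hence $\phi(Z)=x_*$ at $e=1$, and
$$
\frac{2U_*}{t_*^2}=\frac{2G(x_*)}{x_*^2}\cdot\frac{\phi(z_*)}{z_*}=\kappa_h . \tag{12}
$$

Put $R=(U/U_*)^2$. By Step 3, $\partial\log(R/e)=2\omega-1<0$. Thus $R>e$ for $e<1$ and $R<e$ for $e>1$. By (10), the function $Q=(1+R)\,t_*^2/t^2$ satisfies
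$$
\partial\log Q=2\omega\Big(\frac R{1+R}-\frac e{1+e}\Big).
$$
It is therefore strictly increasing for $e<1$ and strictly decreasing for $e>1$. In particular, $Q\le Q(1)=2$, which means that
$$
a:=U_*\sqrt{2t^2/t_*^2-1}\ \ge\ U . \tag{13}
$$
By (12), this $a$ satisfies (6).

For $e\le\frac12$ we have $t_*^2/t^2\le Q(e)\le Q(\frac12)<2$. Letting $e\to0$ gives $t_*^2<2$. By (10) and Step 3, $t$ increases with $e$, so $1<t<t_0$. Hence $a\in[a_-,a_+]$, where $a_->0$ and $a_+$ are the values of (13) at $t=1$ and $t=t_0$. We set
$$
c_h=\frac{a_-}{a_+}=\sqrt{\frac{2-t_*^2}{2t_0^2-t_*^2}} . \tag{14}
$$

For $h=2$, the equation $e=1$ reads $\arctan Z=Z(Z^2+2)/(2+2Z^2)$, and its positive root is $Z=1.51499\ldots$. Then $\kappa_2=(Z+1/Z)/2=1.08753\ldots$, $t_*=1.39305\ldots$, and (14) equals $0.128\ldots>1/8$.

**Step 5: General $b$.** Given $0\le b<y$, define for $s>0$
$$
f(s)=\frac{\phi(b+s\zeta)-\phi(b)}\delta,\qquad n(s)=\frac{(b+s\zeta)^h-b^h}{y^h-b^h},\qquad q=\frac{1+b^h}{1+y^h}\in(0,1).
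$$
Direct substitution gives $1/f-1=q\,(1/n-1)$.

With $\xi=b/(b+s\zeta)\in[0,1)$, we have
$$
\frac{sn'(s)}{n(s)}=\frac{h(1-\xi)}{1-\xi^h}.
$$
By convexity of $\xi^h$, this quantity lies in $(0,h]$ and is nondecreasing in $s$. Thus $\log n$ is convex in $\log s$. Since $n(1)=1$, it follows that $n(s)\ge s^{h\nu}$, where $\nu=n'(1)/h\in(0,1]$. By concavity of the $\nu$-th power,
$$
\frac1{f(s)}-1\le q\,(s^{-h\nu}-1)\le q\nu\,(s^{-h}-1).
$$

Choose $z>0$ with $1/(1+z^h)=q\nu$, and let $f_z(s)=\phi(zs)/\phi(z)$. The last expression equals $1/f_z(s)-1$. Hence $f\ge f_z$ on $(0,\infty)$.

Take the values $Z,t,U,a$ associated with this $z$. Since $t=f_z(Z/z)\le f(Z/z)$, we have $\phi(b)+t\delta<1$, and $f^{-1}\le f_z^{-1}$ on $(0,t]$. The left side of (5) equals
$$
\delta\zeta\int_0^tf^{-1}\ \le\ \delta\zeta\int_0^tf_z^{-1}=\delta\zeta\,\frac{G(\phi(Z))}{z\phi(z)}=\delta\zeta\,U\le a\,\delta\zeta .
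$$
This proves the lemma. $\square$

## Appendix B. Proofs of the Main Theorems

Below, nodes with $\delta_i=0$ are assigned an arbitrary pair $(t_i,a_i)$ from Lemma 2.

### A. Proof of Theorem 1

Suppose that $\Lambda(S)\ge\kappa_hd_c=d_M$. Then some $x\ne\mathbf 0$ has $W_S(x)\ge0=W_S(\mathbf 0)$. So $W_S$ has a nonzero maximizer, and $S$ survives by Lemma 1.

Now suppose that $y\neq\mathbf 0$ is a steady state, and put $\delta=\phi(y)$, so that $S\delta=y$. Apply Lemma 2 with $b=0$ at each node with $y_i>0$. The vector $x=t\circ\delta$ is nonzero and lies in $[0,1]^N$. By (5) and (7),
$$
\sum_iG(x_i)\le\sum_ia_i\delta_iy_i=\sum_ia_i\delta_i(S\delta)_i\le\frac{\kappa_h}2\,x^\top Sx .
$$
Hence $\Lambda(S)\ge d_M/\kappa_h=d_c$. The bounds on $w_c$ follow by homogeneity. $\square$

### B. Proof of Theorem 2

Let $\hat x=\phi(\hat y)$ be the maximizer of $W_{kS}$, so that $\hat y=kS\hat x$. Put
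$$
\zeta=(y-\hat y)_+,\qquad\delta=(\phi(y)-\hat x)_+,\qquad r=\min\{\zeta,\mathsf Y(y;S)_+\}.
$$
Apply Lemma 2 with $b=\hat y_i$ at each node with $\zeta_i>0$. Then $\hat x+t\circ\delta\in[0,1]^N$. By maximality, (5) and (7),
$$
\begin{aligned}
0&\ge W_{kS}(\hat x+t\circ\delta)-W_{kS}(\hat x)\\
&=\frac k2(t\circ\delta)^\top S(t\circ\delta)-\sum_i\big[G(\hat x_i+t_i\delta_i)-G(\hat x_i)-\hat y_it_i\delta_i\big]\\
&\ge\frac k{\kappa_h}\sum_ia_i\delta_i(S\delta)_i-\sum_ia_i\delta_i\zeta_i .
\end{aligned}\tag{15}
$$
Since $S\ge0$ and $k\ge1$,
$$
S\delta\ge S\phi(y)-S\hat x=y-\mathsf Y(y;S)-\hat y/k\ge y-\hat y-\mathsf Y(y;S).
$$
Together with $S\delta\ge\mathbf 0$, this gives $S\delta\ge\zeta-r$. Substituting in (15),
$$
\sum_ia_i\delta_ir_i\ge\Big(1-\frac{\kappa_h}k\Big)\sum_ia_i\delta_i\zeta_i .
$$
All terms are nonnegative and $a_-\le a_i\le a_+$. This proves (4) with the constant (14). $\square$

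### C. Proof of Theorem 3

**(a)** Suppose that $kB$ has a steady state $y\ne\mathbf 0$. Let $x=\phi(y)$, extended by zero to all integers, and put
$$
X_i=\max_{j\le i}x_j,\qquad p_i=X_i-X_{i-1}\ge0,\qquad\bar X=\sum_ip_i\in(0,1).
$$
If $X_i>0$, then $X_i=x_j$ for some node $j\le i$. The steady state equation at $j$ and the bound $x_{j+l}\le X_{i+l}$ give
$$
g(X_i)\le\frac{kd_c}{2m}\sum_{0<|l|\le m}X_{i+l} .
$$
This also holds when $X_i=0$.

Let $\chi(s)$ be the number of integers $l\ge s$ with $0<|l|\le m$. Then $\chi(s)+\chi(-s)\le2m+1$. Using that $g$ is increasing and that $X_{i+l}=\sum_{j\le i+l}p_j$, we obtain
$$
G(\bar X)\le\sum_ip_i\,g(X_i)\le\frac{kd_c}{2m}\sum_{i,j}p_ip_j\,\chi(j-i)\le\frac{kd_c}{2m}\cdot\frac{2m+1}2\,\bar X^2 .
$$
Hence $d_M\le kd_c(1+\frac1{2m})$, contrary to the choice of $m$. So $kB$ collapses.

All rows of $B$ sum to at most $d_c$, with equality except at the $2m$ end nodes. Proposition 1 then gives $\Lambda(B)\to d_c$.

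**(b)** Let $\rho=d_c\mathbf 1-B\mathbf 1$. This vector has at most $2m$ nonzero entries, all in $[0,d_c]$. Define
$$
B'_{ij}=B_{ij}+\frac{\rho_i+\rho_j}{N-1}\quad(i\ne j),\qquad B'_{ii}=0.
$$
Then $B'\mathbf 1\ge d_c\mathbf 1$, so (2) applies. Also $\|B'-B\|_F\le2\sqrt N\|\rho\|_2/(N-1)$ and $\|B'-B\|_1\le4md_c$.

**(c)** Join one new node to each of the $2m$ end nodes with weight $d_c$. All row sums become at least $d_c$, and (2) applies. $\square$

## Appendix C. Proofs of Structural Interpretations

We first relate $D$ to $\mathrm{Res}$. The ratio $(\psi^h)'/\phi'$ is bounded on $(0,\infty)$, because it is continuous and has finite limits at both ends. For $0\le b\le y$, it follows that
$$
(\psi(y)-\psi(b))^{h+1}\le\frac\sigma2(y-b)\big(\psi(y)^h-\psi(b)^h\big)\le C^{h+1}(y-b)\big(\phi(y)-\phi(b)\big)
$$
for a constant $C=C(h,\sigma)$. Hölder's inequality then gives
$$
\sum_i\psi(y_i)\le\sum_i\psi(\hat y_i)+CN\big(D(y,\hat y)/N\big)^{1/(h+1)} . \tag{16}
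$$

### A. Proof of Corollary 1

Apply Theorem 2 to $S'$ at $y=y^\star(S)$, where $\mathsf Y(y;S')=(S-S')\phi(y)$. Write $D=D(y,\hat y)$ and $\delta=(\phi(y)-\phi(\hat y))_+$.

Since $\delta\le\mathbf 1$ and $\phi\le1$, inequality (4) gives $\theta D\le\|S-S'\|_1$. Since $\phi'\le h$, we have $\|\delta\|_2^2\le hD$, so (4) also gives
$$
\theta D\le\sqrt{hD}\,\sqrt N\,\|S-S'\|_2 .
$$
As $\hat y\le y^\star(kS')$, the first claim follows. The second follows from the first and (16), applied to the pairs $(S,S')$ and $(S'/k,S/k)$. $\square$

### B. Proof of Corollary 2

The update map preserves order and fixes $y^\star(S)$. Also $y^\star(S)\le y^0$ and $y^1\le y^0$. So the iterates decrease and stay above $y^\star(S)$, and $\mathsf Y(y^\ell;S)\ge\mathbf 0$.

With $\hat y$ from Theorem 2, let $\zeta^\ell=(y^\ell-\hat y)_+$ and $\delta^\ell=(\phi(y^\ell)-\phi(\hat y))_+$. Then $\delta^{\ell+1}\le\delta^\ell$ and
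$$
\zeta^\ell-\zeta^{\ell+1}=\min\{\zeta^\ell,\alpha\mathsf Y(y^\ell;S)\}\ge\alpha\min\{\zeta^\ell,\mathsf Y(y^\ell;S)\}.
$$
By (4),
$$
D(y^{\ell+1},\hat y)\le\langle\delta^\ell,\zeta^{\ell+1}\rangle\le(1-\alpha\theta)\,D(y^\ell,\hat y).
$$
Since $D(y^0,\hat y)\le\|S\|_1$ and $\hat y\le y^\star(kS)$, the rate follows. Applying it to $S/k$ and using (16) gives the left inequality in (8). The right inequality follows from $y^T\ge y^\star(S)$.

For the last claim, take $B$ and $B''$ from Theorem 3, and let $L$ be an $r$-local score satisfying (8) on $kB$ and $B''$. At most $2mr+1$ nodes of $B''$ lie within $r$ hops of the added node. Therefore
$$
\psi(z_*)N\le\mathrm{Res}(B'')\le L(B'')\le L(B)+2mr+1\le\mathrm{Res}(kB)+\epsilon N+2mr+1 .
$$
Since $\mathrm{Res}(kB)=0$, we get $r=\Omega(N)$. $\square$

### C. Proof of Proposition 2

Let $A$ be self-supporting. On $[0,1]^N\times[0,1]^N$, consider
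$$
x^\top Sx'-\sum_iG(x_i)-\sum_iG(x_i').
$$
By the equality case of Young's inequality, this function is nonnegative at $(\mathbf 1_A,\phi(S\mathbf 1_A))$. It therefore has a nonzero maximizer. As in Lemma 1, the maximizer satisfies $g(x)=Sx'$ and $g(x')=Sx$. Then $y=g(\max\{x,x'\})$ is nonzero and $\mathsf Y(y;S)\le\mathbf 0$. By (1), $S$ survives.

For the second claim, let $y\ne\mathbf 0$ be a steady state. Put $x=\phi(y)$ and $p=1+1/h\le3/2$. Since $g(s)\ge s^{1/h}$,
$$
x^\top Sx=\sum_ix_i\,g(x_i)\ge\sum_ix_i^p . \tag{17}
$$
Let $A_s=\{i:x_i>s\}$. Splitting a rectangle along the line of slope one gives
$$
x_ix_j=\int_0^{x_j}\min\{x_i,s\}\,ds+\int_0^{x_i}\min\{x_j,s\}\,ds .
$$
By symmetry of $S$,
$$
x^\top Sx=2\int_0^1s\sum_i(S\mathbf 1_{A_s})_i\,\min\{1,x_i/s\}\,ds .
$$
Because $g(u)/u^{1/h}$ is increasing, $G(u)\le G(1)u^p$ on $[0,1]$. Young's inequality thus gives $2\pi\gamma u\le F(2\pi\gamma)+G(1)u^p$ for all $\gamma\ge0$ and $u\in[0,1]$. If $2\pi S$ had no self-supporting set, we would obtain
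$$
\begin{aligned}
x^\top Sx&<\frac{G(1)}\pi\int_0^1s\Big[|A_s|+\sum_i\min\{1,x_i/s\}^p\Big]ds\\
&=\frac{G(1)}\pi\sum_i\Big[x_i^2+\frac{x_i^p-x_i^2}{2-p}\Big]\le\frac{2G(1)}\pi\sum_ix_i^p .
\end{aligned}
$$
Since $G(1)\le\pi/2$ for $h\ge2$, this contradicts (17). $\square$

### D. Proof of Proposition 3

Put $\gamma=\Delta^{1/(h+1)}$ and $p=1+1/h$, and root the tree. For $x\in[0,1]^N$ and a node $i$ with parent $j$, Young's inequality gives
$$
x_ix_j\le\frac h{h+1}\,\gamma\,x_i^p+\frac1{h+1}\,\gamma^{-h}x_j^{h+1} .
$$
Each node has at most one parent and at most $\Delta$ children, and $x_j^{h+1}\le x_j^p$. Summing over the edges gives $x^\top Sx\le2\gamma\sum_ix_i^p$. If $wS$ survives, then (17) applied to $wS$ forces $2\gamma w\ge1$.

For the upper bound, take $w=2/\gamma\le2$. Set $y=1$ at a node of degree $\Delta$, $y=w/2$ at its neighbors, and $y=0$ elsewhere. Each neighbor receives input at least $w\phi(1)=w/2$. The center receives
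$$
\Delta w\,\phi(w/2)\ge\Delta(w/2)^{h+1}=1 .
$$
Hence $\mathsf Y(y;wS)\le\mathbf 0$, and $wS$ survives by (1). $\square$
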